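# Limits of Smooth Anonymity: Pairwise Distances and Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An anonymized dataset is useful only if it resembles the original. Esfandiari, Epasto, Mirrokni and Muñoz Medina introduced smooth-$k$-anonymity and stated a constant approximation for Jaccard similarity under the promise that the optimum is at least $0.75$. We study how far this promise can be weakened.

For algorithms that, like theirs, choose clusters from pairwise distances, we construct examples showing that no promise below $(1+2\sqrt2)/7\approx0.547$ gives a constant approximation on general graphs, whatever the running time. With unlimited running time this value is exact.

For graphs in which each user has at most $d$ features, with $d\ge2$ fixed, we show that the threshold for randomized polynomial-time algorithms is $1/3$. Here the constant depends on $d$ but not on $k$. For $k$-anonymity by suppression the threshold on these graphs is $1/2$. Our algorithm for suppression has a guarantee independent of both $d$ and $k$, and runs in polynomial time if $k$ is fixed or $d$ is logarithmic. The lower bounds at $1/3$ and $1/2$ take $k$ as part of the input and assume that vertex cover cannot be approximated within a constant below $2$ in randomized polynomial time.

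## 1 Introduction

A common way to protect users in a published dataset is to make each record identical to at least $k-1$ others. For a bipartite graph of users and features, *$k$-anonymity by suppression* does this by deleting edges. *Smooth-$k$-anonymity* [EEMM22] may also give a feature to a whole cluster of users if at least half of them have it. In both cases utility is the Jaccard similarity of the input and output edge sets.

Classical algorithms approximate the number of changed entries. When the optimum itself changes a constant fraction of the data, such a guarantee may be met by the empty graph. This motivated [EEMM22] to relax suppression to smoothness, and to seek a constant approximation when the optimal similarity is at least $0.75$. In this work we ask what can replace $0.75$, and whether the relaxation is needed.

We first consider their method, which clusters users by Hamming distance and then takes majorities. We construct graphs with identical distances whose good clusterings are unrelated. They show that the method cannot work below $(1+2\sqrt2)/7$, and this value is tight if running time is ignored (Theorems 4.1 and 4.2). For suppression the method fails under every promise below $1$. These results are unconditional.

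We then consider arbitrary efficient algorithms on graphs with $n$ users of degree at most $d$. If the smooth optimum is $1/3+\gamma$, we obtain expected similarity $\Omega(\gamma/d)$ in polynomial time (Theorem 5.1). If the suppression optimum is $1/2+\gamma$, we obtain expected similarity $\Omega(\gamma)$, in polynomial time when $k$ is fixed or $d=O(\log n)$ (Theorem 5.2). In these two regimes, therefore, a constant approximation at $0.75$ does not require smoothness.

Finally, assuming the factor-two hardness of vertex cover and with $k$ part of the input, neither threshold can be lowered, even for $d=2$. The linear dependence on $\gamma$ is also optimal (Theorem 4.3). Both thresholds mark the point beyond which the optimum must either keep more than half of the edges or have users to spare.

## 2 Related work

The notion of $k$-anonymity is due to Sweeney [S02]. Minimizing the number of suppressed entries is NP-hard [MW04]. It admits an $O(k)$-approximation [A+05] and, for fixed $k$, an $O(\log k)$-approximation [PS07]. Motwani and Nabar [MN08] studied set-valued data with both insertions and deletions. All of these works measure what is changed, whereas we measure what is kept.

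The closest work is [EEMM22]. It proves a constant approximation for smooth anonymity under the promise $0.994$ and states one under the promise $0.75$. Appendix B notes a difficulty with the second algorithm. We use neither result.

Aggarwal et al. [A+05] showed that pairwise distances determine the minimum suppression cost only up to a factor $\Theta(k)$. The suppression part of Theorem 4.1 is a counterpart of their example. With majority rounding, distances determine the number of changes up to a factor $2$, which is why a threshold below $1$ appears for smooth anonymity.

Our problems are also related to matching with lower quotas. Arulselvan et al. [A+18] gave an approximation whose ratio is linear in the largest quota. They also gave the reduction from independent set that we adapt in Theorem 4.3. Approximating vertex cover within a constant below $2$ is NP-hard under the Unique Games Conjecture [KR08], and a recent preprint removes that assumption [O26].

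Our algorithms follow the sampling and alteration approach to packing problems [BKNS12]. They also use the observation, familiar from vertex cover [NT75], that two fractional values above $1/2$ cannot conflict. The new ingredient is a way of resolving conflicts that loses no factor depending on $k$.

## 3 Setup

Let $G=(U\cup F,E)$ be a bipartite graph with $n=|U|\ge k$ users and $E\ne\emptyset$. Let $F_u$ be the set of features of user $u$, let $n_f$ be the degree of feature $f$, and let $d=\max_u|F_u|$.

**Definition 3.1.** A *solution* partitions $U$ into clusters of size at least $k$ and assigns a *center* $S_C\subseteq F$ to each cluster $C$. In the output, every user of $C$ has feature set $S_C$. The solution is *smooth* if each $f\in S_C$ is held in $G$ by at least $|C|/2$ users of $C$. It is a solution *by suppression* if each $f\in S_C$ is held by all of them.

Merging clusters with equal centers preserves both conditions, so these are the outputs considered in [EEMM22].

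If a solution keeps $K$ edges and adds $A$ edges, its Jaccard similarity is $J=K/(|E|+A)$. Since $K\le|E|$, we have
$$\frac{K-A}{|E|}\le J\le\frac K{|E|}.\tag{1}$$
A smooth solution has $A\le K$, and hence $J\ge K/(2|E|)$.

We write $\mathrm{Opt}_{\rm sm}$ and $\mathrm{Opt}_{\rm sup}$ for the two optimal similarities. Under a constant promise $\mathrm{Opt}\ge\theta>0$, a constant approximation is the same as a constant lower bound on $J$. Guarantees of randomized algorithms are in expectation.

**Definition 3.2.** An algorithm is *distance-based* if it chooses its partition using only $k$, the degrees $|F_u|$, the Hamming distances $|F_u\oplus F_v|$ and random bits. It may then inspect all of $G$ to choose the centers.

Both algorithms analyzed in [EEMM22] are distance-based.

## 4 Limits of anonymization

### 4.1 Hardness for distance-based algorithms

Let $\theta^*=(1+2\sqrt2)/7=1/(2\sqrt2-1)$. In the following example the users form a grid. The lines in one direction are good clusters, but all directions have the same distances.

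**Theorem 4.1.** *Let $0<\theta<\theta^*$ and $\varepsilon>0$. There are $k$ and graphs $G_1,\dots,G_R$ with the same users, user degrees and distances, each with $\mathrm{Opt}_{\rm sm}\ge\theta$, such that every distance-based algorithm for smooth anonymity has expected similarity at most $\varepsilon$ on one of them. For suppression the same holds for every $0<\theta<1$.*

*Proof.* We choose parameters as follows.

- For smooth anonymity, let $\beta=1/2$. Choose a rational $p\in(1/2,1/\sqrt2)$ with $p/(2-p)>\theta$, and let $\lambda=p$. This is possible because $p/(2-p)=\theta^*$ at $p=1/\sqrt2$.
- For suppression, let $\beta=p=1$ and choose a rational $\lambda\in(\theta,1)$.

In both cases $\rho=\lambda p$ is less than $\beta$. Set
$$\eta=\frac{\beta-\rho}4,\qquad R=\Big\lceil\frac2{\eta\varepsilon}\Big\rceil,\qquad\tau=\min\Big\{\frac\eta R,\frac{\varepsilon\eta^2}2\Big\},$$
and let $k\ge\tau^{-R}/\eta$ be sufficiently large.

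**Construction.** For nonempty $T\subseteq[k]$, let $\mu_q(T)=q^{|T|-1}(1-q)^{k-|T|}$, with $0^0=1$. On the sets containing a given symbol, $\mu_q$ is the probability distribution that includes each other symbol independently with probability $q$. Let $\nu=\lambda\mu_p+(1-\lambda)\mu_0$. Under both $\nu$ and $\mu_\rho$, the sets containing one given symbol have total weight $1$, and those containing two given symbols have total weight $\rho$.

The users are the points of $[k]^R$. In $G_i$, each box $T=T_1\times\dots\times T_R$ is the user set of
$$M\,\nu(T_i)\prod_{j\ne i}\mu_\rho(T_j)$$
features, where the positive integer $M$ clears all denominators. Every user has degree $M$, and users differing in $r$ coordinates share $M\rho^r$ features. So degrees and distances do not depend on $i$.

**A good solution.** In $G_i$, take the lines in direction $i$ as clusters. Put a feature in a center if at least $\beta k$ users of the line have it. For a uniformly random edge $(u,T)$, let $X=|T_i|/k$. Then
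$$\frac K{|E|}=\Pr[X\ge\beta],\qquad\frac{K+A}{|E|}=\mathbb E\Big[\frac{\mathbf 1[X\ge\beta]}X\Big].$$
With probability $1-\lambda$ we have $X=1/k$. Otherwise $kX$ is distributed as $1+\mathrm{Bin}(k-1,p)$. As $k\to\infty$, the two ratios tend to $\lambda$ and $\lambda/p$. Hence $J\to\lambda/(1+\lambda/p-\lambda)>\theta$.

**An arbitrary cluster.** Fix $C\subseteq[k]^R$ with $|C|\ge k$. Call a pair $(j,a)$ *rare* if at most $\tau|C|$ members of $C$ have symbol $a$ in coordinate $j$. Each coordinate has at most $1/\tau$ symbols that are not rare. Thus at most $\tau^{-R}\le\eta|C|$ members have no rare pair.

Charge every other member to one of its rare pairs, and let $w_{ja}$ be the fraction of $C$ charged to $(j,a)$. Then $w_{ja}\le\tau$ and $\sum_{j,a}w_{ja}\le1$. All but at most $1/\eta$ directions $i$ satisfy $\sum_aw_{ia}\le\eta$.

Fix such an $i$ and a user $u\in C$, and let $T$ be a uniformly random feature of $u$ in $G_i$. A member charged to $(j,a)$ lies in $T$ only if $a\in T_j$. Therefore
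$$\frac{|T\cap C|}{|C|}\le2\eta+R\tau+Y\le3\eta+Y,\qquad Y=\sum_{j\ne i}\sum_{a\ne u_j}w_{ja}\mathbf 1[a\in T_j].$$
The indicators in $Y$ are independent with mean $\rho$, so $\mathbb EY\le\rho$ and $\operatorname{Var}Y\le\tau$. The feature can be in the center of $C$ only if $Y\ge\beta-3\eta=\rho+\eta$. By Chebyshev's inequality this has probability at most $\tau/\eta^2\le\varepsilon/2$.

Averaging over $i$, every cluster keeps at most a fraction $1/(\eta R)+\varepsilon/2\le\varepsilon$ of its edges. A distance-based algorithm has the same distribution over partitions on every $G_i$, so (1) completes the proof. ∎

The next theorem shows that $\theta^*$ is exact. Its proof is in Appendix A.

**Theorem 4.2.** *There is a distance-based algorithm, using exhaustive search, that finds a smooth solution with*
$$J\ge\frac{8\theta^2}{(1+\theta)^2}-1,\qquad\theta=\mathrm{Opt}_{\rm sm}.$$
*This bound is positive exactly when $\theta>\theta^*$.*

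### 4.2 Hardness for sparse graphs

We now allow the algorithm to see the whole graph, but require it to be efficient.

**Theorem 4.3.** *Fix constants $\theta,\delta\in(0,1)$ and consider either*

*(a) smooth anonymity, with $\theta<1/2$ and $\delta>(3\theta-1)/(2\theta)$; or*

*(b) suppression, with $\delta>2\theta-1$.*

*Suppose a randomized polynomial-time algorithm has expected similarity at least $\delta$ on every input $(G,k)$ with $d\le2$ and optimum at least $\theta$. Then vertex cover can be approximated within a constant below $2$ in randomized polynomial time.*

In particular, every $\delta>0$ is covered at $\theta=1/3$ in (a) and at $\theta=1/2$ in (b).

*Proof.* Given a graph $H$ on vertex set $V$, let $h=|V|+4$ and $F=V$. For each edge of $H$, create a user holding its two endpoints. Add users of degree one until every feature has degree $h$, and then add $2h(|V|+1)$ users with no features. Set $k=2h$ in (a) and $k=h$ in (b).

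A feature can be in a center only if the cluster has exactly $k$ users and contains all $h$ holders of the feature. Let $I$ be the set of features appearing in centers, and let $x=|I|/|V|$. Then $J=x/(1+x)$ in (a) and $J=x$ in (b).

Every independent set of $H$ occurs as $I$. To see this, pad the holders of each of its features to size $k$ with featureless users, and give all remaining users the empty center. Conversely, adjacent members of $I$ share a user and so lie in the same center. Three features have at least $3h-3>k$ holders in total. Hence $I$ induces a graph of maximum degree at most one, in which we can find an independent set of size at least $|I|/2$.

Let $(\kappa,r)=\big(\frac\theta{1-\theta},\frac\delta{1-\delta}\big)$ in (a) and $(\kappa,r)=(\theta,\delta)$ in (b). If $H$ has an independent set of size at least $\kappa|V|$, the algorithm gives $\mathbb Ex\ge r$. In (a) this uses the concavity of $x/(1+x)$. By hypothesis $r>\max\{0,2\kappa-1\}$, and since $\kappa<1$ we may decrease $r$ so that also $r<1$. Choose rationals $w$ and $\varepsilon\in(0,1/2)$ with
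$$\max\{0,2\kappa-1\}<w<r,\qquad w+(1-w)(1/2-\varepsilon)\ge\kappa.$$

By the Nemhauser–Trotter theorem [NT75], it suffices to approximate vertex cover on $N$-vertex graphs $H_0$ whose minimum cover has size at least $N/2$. We may assume $N$ exceeds any fixed constant. Form $H$ by adding $W=\lceil wN/(1-w)\rceil$ isolated vertices. Run the algorithm, and output the complement of the independent set obtained in $H_0$. If it returns no valid solution within its time bound, output all vertices.

If $H_0$ has no independent set of size at least $(1/2-\varepsilon)N$, every cover has ratio at most $1/(1/2+\varepsilon)$. Otherwise the promise holds, and
$$\mathbb E|I\cap V(H_0)|\ge r(N+W)-W\ge(r-w)N-1\ge(r-w)N/2.$$
The expected ratio is then at most $2-(r-w)/2$. ∎

## 5 Algorithms and Analysis

The following two theorems match both thresholds of Theorem 4.3.

**Theorem 5.1.** *There is a randomized polynomial-time algorithm that finds a smooth solution with*
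$$\mathbb EJ\ge\frac{3\,\mathrm{Opt}_{\rm sm}-1}{360\,d}.$$

**Theorem 5.2.** *There is a randomized algorithm, running in time $\min\{2^d,n^k\}\cdot\mathrm{poly}(n,|F|)$, that finds a solution by suppression with*
$$\mathbb EJ\ge\frac{\mathrm{Opt}_{\rm sup}(2\,\mathrm{Opt}_{\rm sup}-1)}{136}.$$

Both algorithms solve a linear program and sample overlapping groups of users. A group may fail if it loses even one user, so arbitrary conflict resolution could cost a factor of $k$. We arrange that the expected loss of each group is proportional to the number of users it can spare.

### 5.1 Preliminaries

If $n<2k$, there is only one cluster. Some optimal center then consists of the $j$ most frequent features for some $j$, and we can try every $j$. So we assume $n\ge2k$. We also assume that the claimed bounds are positive.

Let $h=\lceil k/2\rceil$. A *block* is a set of $h$ users with a common feature.

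**Lemma 5.3.** *Given $b$ disjoint blocks, we can find a smooth solution with $J\ge hb/(10|E|)$.*

*Proof.* Let $q=\lfloor n/k\rfloor\ge2$. Since $b\le2n/k$, we have $b\le2q+1\le5(q-1)$. Take $\min\{b,q-1\}\ge b/5$ blocks and extend them to disjoint clusters of size $k$. Give each the common feature of its block as its center. At least $k$ users remain, and they receive the empty center. This solution is smooth and has $K\ge hb/5$. ∎

### 5.2 Algorithm for smooth anonymity

For a feature with $n_f\ge h$, let $s_f=n_f-h$ be its *slack*. Let $F_0=\{f:h\le n_f<2h\}$. We use a linear program with variables $t_f\in[-1,1]$, $\ell_{uf}\ge0$ and $q_{fg}=q_{gf}\ge0$, where $f,g\in F_0$ are distinct and $u$ holds $f$. It maximizes $\sum_ft_f$ subject to
$$\sum_u\ell_{uf}\le s_f,\qquad\sum_gq_{fg}\le2d\qquad(f\in F_0),$$
$$t_f+t_g\le2(\ell_{uf}+\ell_{ug}+q_{fg})\qquad(u\text{ holds both }f\text{ and }g).\tag{2}$$
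The algorithm is as follows.

1. Greedily find a maximal family of disjoint blocks. Let $b_1$ be its size.
2. Solve the program. Activate each $f\in F_0$ independently with probability $\max\{t_f,0\}/(16d)$.
3. An active $f$ is *cancelled* if another active $g$ has $t_g\le2q_{fg}$. It *releases* a holder $u$ if another active $g\in F_u$ has $t_g\le4\ell_{uf}$.
4. An active $f$ *succeeds* if it is not cancelled and releases at most $s_f$ users. It then forms a block from its remaining holders. Let $b_2$ be the number of these blocks.
5. Apply Lemma 5.3 to the larger of the two families.

*Proof of Theorem 5.1.* Fix an optimal smooth solution, with similarity $\theta>1/3$. Let $K_f$ and $A_f$ count its kept and added edges at $f$, and let $\psi_f=3K_f-A_f-n_f$. Then
$$\sum_f\psi_f=(3\theta-1)(|E|+A)\ge(3\theta-1)|E|.$$
Let $I$ be the set of features of $F_0$ that appear in a center. Each appears in exactly one center, since $n_f<2h$. There are four cases.

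- If $n_f<h$, then $f$ is in no center and $\psi_f\le0$.
- If $n_f\ge2h$, then $\psi_f\le2n_f\le4s_f$.
- If $f\in F_0\setminus I$, then $\psi_f=-n_f\le-h$.
- If $f\in I$, then $K_f+A_f\ge k\ge2h-1$, so $\psi_f\le3n_f-2h+1=h+3s_f+1$.

By maximality, step 1 covers at least $s_f+1$ holders of each feature with $n_f\ge h$. The sum of $s_f+1$ over these features is therefore at most $dhb_1$. It follows that
$$(3\theta-1)|E|\le h(2|I|-|F_0|)+4dhb_1.\tag{3}$$

Next we show that the program has value at least $2|I|-|F_0|$. Set $t_f=1$ on $I$ and $t_f=-1$ elsewhere. For $f\in I$, set $\ell_{uf}=1$ if $u$ lies outside the cluster whose center contains $f$. Set $q_{fg}=1$ if $f$ and $g$ lie in the same center. Set all other variables to zero.

At most $s_f$ holders of $f\in I$ lie outside its cluster. A smooth center has at most $2d$ features, because $|S_C||C|/2\le d|C|$. Finally, if $f,g\in I$ lie in different centers, a common holder is outside at least one of the two clusters, which gives (2). So this assignment is feasible.

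The blocks of step 4 are disjoint. Indeed, if two successful features $f,g$ both retain $u$, then
$$t_g>\max\{2q_{fg},4\ell_{uf}\}\ge q_{fg}+2\ell_{uf},$$
and likewise $t_f>q_{fg}+2\ell_{ug}$. This contradicts (2).

Now condition on $f$ being active. It is cancelled with probability at most $\sum_g2q_{fg}/(16d)\le1/4$. In expectation it releases at most $\sum_ud\cdot4\ell_{uf}/(16d)\le s_f/4$ users. By Markov's inequality, it succeeds with probability at least $1/2$. Hence
$$\mathbb Eb_2\ge\frac{2|I|-|F_0|}{32d}.$$
Together with (3), this gives $(3\theta-1)|E|\le36dh\,\mathbb E\max\{b_1,b_2\}$. Lemma 5.3 completes the proof. ∎

### 5.3 Algorithm for suppression

The previous algorithm loses a factor of $d$ by keeping one feature per cluster. To avoid this loss, we sample pairs of overlapping clusters. Their union supplies spare users, and the features they have in common supply the center.

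For a set $C$ of exactly $k$ users, let $S(C)=\bigcap_{u\in C}F_u$. Consider the configuration program
$$\max\ \sum_Cy_C\,k|S(C)|\quad\text{subject to}\quad\sum_{C\ni u}y_C=1\ \ (u\in U),\qquad y\ge0.\tag{4}$$
Its value is at least $\mathrm{Opt}_{\rm sup}|E|$. To see this, replace each optimal cluster of size $\ell$ by its $k$-subsets, with equal weights summing to $\ell/k$.

The dual constraints are $\sum_{u\in C}\pi_u\ge k|S(C)|$. We can separate them by listing all $k$-sets. Alternatively, we can list all subsets $S$ of each $F_u$ and test the $k$ cheapest users holding $S$. The ellipsoid method [GLS81] therefore finds an optimal $y$ with polynomial support within the stated time.

A *bid* is a pair $(C,u)$ with $u\in C$ and $y_C>0$. For each bid, sort the sets $D\ni u$ with $y_D>0$ by nondecreasing $|C\setminus D|$. Lay them out in this order on $[0,1]$ as intervals of length $y_D$, and let $D(x)$ be the set at position $x$. Let $\eta=1/34$.

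1. Activate each bid independently with probability $\eta y_C/k$, and give it an independent uniform *level* $s\in(0,1/2)$.
2. Its *partner* is $C'=D(1/2+s)$, its *pool* is $C\cup C'$, and its *slack* is $\sigma=|C\setminus C'|$. For $w\in C$, let $m(w)$ be the measure of $\{x\in[0,1/2+s]:w\notin D(x)\}$. Below, stars mark the corresponding quantities of another active bid.
3. The bid is *cancelled* if another active bid has $|C\cap C^*|\ge k/2$.
4. A user $w$ in the pool is *protected* if $w\in C$ and $\sigma\le k/4$. The bid releases an unprotected $w$ if $w$ lies in the pool of another active bid. It releases a protected $w$ if another active bid has $w\in C^*$ and $s^*\le m(w)$.
5. The bid *succeeds* if it is not cancelled and releases at most $\sigma$ users. Its pool has size $k+\sigma$, so at least $k$ users remain. It makes $k$ of them a cluster with center $S(C)\cap S(C')$.
6. If at least $k$ users are unclustered, make them a cluster with the empty center. Otherwise, add them to the cluster with the smallest center and empty that center.

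**Lemma 5.4.** *The clusters formed in step 5 are disjoint.*

*Proof.* Suppose two successful bids retain $w$. Then both protect $w$, so $w\in C\cap C^*$ and $\sigma,\sigma^*\le k/4$. Consider the families
$$\mathcal B=\{D(x):x\le1/2+s\},\qquad\mathcal B^*=\{D^*(x):x\le1/2+s^*\}.$$
A set in both families would share at least $3k/4$ users with each of $C$ and $C^*$. This would give $|C\cap C^*|\ge k/2$ and cancel the bids. So the families are disjoint.

The constraint of (4) at $w$ now gives
$$\big(1/2+s-m(w)\big)+\big(1/2+s^*-m^*(w)\big)\le1.$$
Hence $s^*\le m(w)$ or $s\le m^*(w)$. In either case one of the bids releases $w$, a contradiction. ∎

**Lemma 5.5.** *Conditioned on being active and on its level, a bid succeeds with probability at least $1/2$.*

*Proof.* The other bids are independent of the conditioning. The expected number of active bids with first set $D$ is $\eta y_D$. So the probability of cancellation is at most
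$$\eta\sum_Dy_D\frac{2|C\cap D|}k=2\eta.$$

Fix a user $w$. The expected number of active bids whose first set contains $w$ is $\eta$. A bid $(C^*,u^*)$ chooses a given partner $D\ni u^*$ with probability at most $2y_D$. So the expected number of active bids whose partner contains $w$ is at most
$$\sum_{D\ni w}\ \sum_{u^*\in D}\ \sum_{C^*\ni u^*}\frac{\eta y_{C^*}}k\cdot2y_D=2\eta.$$
Thus an unprotected user is released with probability at most $3\eta$. A protected user $w$ is released with probability at most $2\eta m(w)$, and by the ordering,
$$\sum_{w\in C}m(w)=\int_0^{1/2+s}|C\setminus D(x)|\,dx\le\sigma.$$

If $\sigma\le k/4$, there are $\sigma$ unprotected users, and the expected number of releases is at most $3\eta\sigma+2\eta\sigma$. If $\sigma>k/4$, it is at most $3\eta(k+\sigma)\le15\eta\sigma$. In both cases Markov's inequality bounds the probability of at least $\sigma+1$ releases by $15\eta$. The total failure probability is at most $17\eta=1/2$. ∎

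*Proof of Theorem 5.2.* Every user in a pool holds $S(C)\cap S(C')$. By Lemma 5.4, the output is therefore a solution by suppression. For $(u,f)\in E$, let
$$z_{uf}=\sum_{C\ni u,\ f\in S(C)}y_C.$$
These numbers sum to the value of (4), so their mean is at least $\theta=\mathrm{Opt}_{\rm sup}>1/2$.

For any bid $(C,u)$, the set $\{x:f\in S(D(x))\}$ has measure $z_{uf}$. At least $z_{uf}-1/2$ of this measure lies in $(1/2,1)$, so $\Pr[f\in S(C')]\ge2z_{uf}-1$. By Lemma 5.5 and convexity, the expected number of edges kept in step 5 is at least
$$\sum_{(C,u)}\frac{\eta y_C}k\cdot\frac k2\,\mathbb E|S(C)\cap S(C')|\ \ge\ \frac\eta2\sum_{(u,f)\in E}z_{uf}(2z_{uf}-1)\ \ge\ \frac{\theta(2\theta-1)}{68}|E|.$$

If step 6 empties a center, fewer than $k$ users were unclustered. Since $n\ge2k$, there were then at least two clusters, so at most half of the kept edges are lost. No edges are added, and the theorem follows. ∎

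## 6 Conclusion

We showed that distance-based clustering gives a constant approximation for smooth anonymity above $(1+2\sqrt2)/7$, given unlimited time, and cannot do so below it. For bounded user degree, and assuming the factor-two hardness of vertex cover, the thresholds for efficient algorithms are $1/3$ with smoothing and $1/2$ with suppression. We did not optimize the constants. It remains open whether the factor $d$ in Theorem 5.1 can be removed by allowing the running time of Theorem 5.2.

## References

[A+05] G. Aggarwal, T. Feder, K. Kenthapadi, R. Motwani, R. Panigrahy, D. Thomas, A. Zhu. Approximation algorithms for $k$-anonymity. *Journal of Privacy Technology*, 2005.

[A+18] A. Arulselvan, Á. Cseh, M. Groß, D. Manlove, J. Matuschke. Matchings with lower quotas: algorithms and complexity. *Algorithmica* 80, 2018.

[BKNS12] N. Bansal, N. Korula, V. Nagarajan, A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing* 8, 2012.

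[EEMM22] H. Esfandiari, A. Epasto, V. Mirrokni, A. Muñoz Medina. Smooth anonymity for sparse graphs. arXiv:2207.06358.

[GLS81] M. Grötschel, L. Lovász, A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica* 1, 1981.

[KR08] S. Khot, O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *JCSS* 74, 2008.

[MN08] R. Motwani, S. Nabar. Anonymizing unstructured data. arXiv:0810.5582.

[MW04] A. Meyerson, R. Williams. On the complexity of optimal $k$-anonymity. *PODS*, 2004.

[NT75] G. Nemhauser, L. Trotter. Vertex packings: structural properties and algorithms. *Mathematical Programming* 8, 1975.

[O26] OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, September 2026.

[PS07] H. Park, K. Shim. Approximate algorithms for $k$-anonymity. *SIGMOD*, 2007.

[S02] L. Sweeney. $k$-anonymity: a model for protecting privacy. *IJUFKS* 10, 2002.

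## Appendix A: Omitted proof from Section 4

*Proof of Theorem 4.2.* For a partition, let $p_{Cf}$ be the fraction of cluster $C$ holding $f$, and let
$$Q=\sum_{C,f}|C|\,p_{Cf}^2=\sum_C\frac1{|C|}\sum_{u,v\in C}|F_u\cap F_v|.$$
Degrees and distances determine $Q$. The algorithm maximizes $Q$ over partitions into clusters of size at least $k$, and sets $S_C=\{f:p_{Cf}\ge1/2\}$. By (1),
$$J|E|\ge K-A=\sum_{C,f}|C|\max\{2p_{Cf}-1,0\}\ge\sum_{C,f}|C|\,p_{Cf}(2p_{Cf}-1)=2Q-|E|.$$

Suppose an optimal solution keeps $K_0$ edges and outputs $B_0>0$ edges. (If it outputs none, the bound is trivial.) Apply Cauchy–Schwarz to its pairs $(C,f)$ with $f\in S_C$. Since our $Q$ is maximal, this gives $K_0^2\le QB_0$. From $\theta=K_0/(|E|+B_0-K_0)$ we also have
$$(1+\theta)K_0=\theta(|E|+B_0)\ge2\theta\sqrt{|E|B_0}.$$
Hence $Q\ge4\theta^2|E|/(1+\theta)^2$, which proves the bound. ∎

## Appendix B: Arbitrary merging of clusters

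Algorithm $\mathrm{Alg}_2$ of [EEMM22] solves a facility location instance, merges small clusters arbitrarily, and takes majorities. As written, it can delete every edge even when the optimum is close to $1$.

Take three groups of $k$ users, each with its own $L$ common features, where $k\gg L$ is divisible by $3$. Split each group into three equal subgroups, each with one further feature of its own. Then $\mathrm{Opt}_{\rm sm}\ge L/(L+1)$.

With their parameter $\alpha=0.004$, a facility costs less than $0.02k$, while serving a subgroup from outside costs at least $2k/3$. The optimal facility location clusters are therefore the nine subgroups. The merging step may combine these into triples drawn from different groups, and then no feature has a majority. Their analysis treats the majority center as optimal for Jaccard similarity, which fails in this example.
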